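# SHARP A PRIORI BOUNDS FOR THE INNER ITERATES OF INEXACT RAYLEIGH QUOTIENT ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study the eigenvector approximation obtained when the shifted Hermitian system of the Rayleigh quotient iteration is treated with $m$ steps of the unpreconditioned Conjugate Residuals (MINRES) method, started from zero, in exact arithmetic. The error bound of Simoncini and Eldén involves the residual polynomial of the run. We replace it by a priori bounds and prove matching lower bounds. For a simple smallest eigenvalue $\lambda_1$ and a Rayleigh quotient $\theta<(\lambda_1+\lambda_2)/2$, the tangent of the error angle is multiplied by a factor that is less than one for every $m\ge2$ and is at most $(\theta-\lambda_1)/(\lambda_2-\theta)+44\rho^{m-1}$, where $\rho$ is the Lanczos convergence factor. This is optimal up to an absolute constant. When $m\to\infty$ and the first term is negligible, we determine the best coefficient of $\rho^{m-1}$, which is below $5.68$. Under the same assumption on $\theta$, the outer iteration converges for all choices of inner step counts $m\ge2$. For an interior eigenvalue, with the remaining shifted spectrum enclosed in two symmetric intervals, the bound has a third term. This term grows as the shift approaches the eigenvalue, and it cannot be removed.

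*AMS subject classification:* 65F15, 65F10, 41A50.

*Key words:* Inexact Rayleigh quotient iteration, Conjugate Residuals, MINRES, a priori bounds, weighted Chebyshev polynomials.

## 1 Introduction.

We are concerned with refining an approximate unit eigenvector $z$ of a large Hermitian matrix $A$ that can be applied to vectors but not factored. The Rayleigh quotient iteration (RQI) requires the solution of $Cw=z$, where $C=A-\theta I$ and $\theta=z^*Az$. Its inexact version uses instead the $m$th iterate $w^{(m)}$ of the Conjugate Residuals (CR) method. The question is how good $w^{(m)}$ is as an eigenvector.

The basic result is due to Simoncini and Eldén [12, Theorem 4.1]. Let $C$ have eigenvalues $0<|\mu_1|<|\mu_2|\le\dots\le|\mu_n|$, and let $\psi$ and $\eta_m$ be the angles that $z$ and $w^{(m)}$ make with the eigenvector for $\mu_1$. Write the CR residual as $r^{(m)}=p_m(C)z$ and put $\varepsilon_m=p_m(\mu_1)$. If $|\varepsilon_m|<1$, then

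$$
\tan\eta_m\le\frac{|\mu_1|}{|\mu_2|}\,\frac1{|1-\varepsilon_m|}\left(1+\frac{(\|r^{(m)}\|^2-\varepsilon_m^2\cos^2\psi)^{1/2}}{\sin\psi}\right)\tan\psi. \tag{1.1}
$$

The bound explains why the eigenvector can improve while the linear residual stagnates. However, $\varepsilon_m$ is not known in advance and is close to one in the early steps, so (1.1) does not say how many steps suffice. Xue and Elman [17] refined the analysis by means of harmonic Ritz values. Jia [6] obtained convergence orders under conditions on the size and direction of $r^{(m)}$. Other analyses assume a given accuracy of the inner solve [1, 9, 13, 15].

Our aim is to find the worst case of $\tan\eta_m/\tan\psi$ as a function of $m$, with no assumption on the inner residual. We first derive an exact formula for $w^{(m)}$, which gives a bound that is never larger than (1.1). Our main result, Theorem 4.2, concerns a simple smallest eigenvalue $\lambda_1$ of $A$ and $\lambda_1<\theta<(\lambda_1+\lambda_2)/2$. It states that for all $m\ge2$

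$$
\eta_m<\psi,\qquad \tan\eta_m\le\Big(\frac{|\mu_1|}{|\mu_2|}+44\rho^{m-1}\Big)\tan\psi, \tag{1.2}
$$

where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\kappa=(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)$. The first term is the factor of exact RQI. The second is, up to an absolute constant, the best that can be guaranteed for any vector in the Krylov subspace. We then find the asymptotically best constant and draw consequences for the outer iteration. Finally we treat interior eigenvalues, for which no bound of the form (1.2) is possible.

Arithmetic is exact, CR starts from zero, and all norms are Euclidean. We write $\mathcal P_k$ for the real polynomials of degree at most $k$, $T_k$ for the Chebyshev polynomial, and $\mathcal K_m(C,z)=\operatorname{span}\{z,Cz,\dots,C^{m-1}z\}$.

## 2 Rayleigh quotient iteration and the Conjugate Residuals method.

Given a unit vector $z_0$, the method under study repeats the following steps for $i=0,1,\dots$, stopping if $z_i$ is an eigenvector.

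1. Set $\theta_i=z_i^*Az_i$.
2. Apply $m_i$ CR steps to $(A-\theta_iI)w=z_i$.
3. Set $z_{i+1}=w^{(m_i)}/\|w^{(m_i)}\|$.

For a single step we drop the index $i$. Let $C$ be any Hermitian matrix with eigenvalues ordered as in (1.1), let $y$ be a unit eigenvector for $\mu_1$, and put

$$
\mu=\mu_1,\quad a=|\mu_2|,\quad b=|\mu_n|,\quad h=|\mu|/a,\quad t=\tan\psi,\quad R_m=\frac{\tan\eta_m}{\tan\psi}.
$$

We assume $0<\psi<\pi/2$, and we set $R_m=\infty$ if $y^*w^{(m)}=0$. With a suitable phase of $y$,

$$
z=\cos\psi\,(y+tu),\qquad u\perp y,\quad\|u\|=1 .
$$

Let $\nu$ be the spectral measure of $u$, so that $u^*g(C)u=\int g\,d\nu$. Every finitely supported probability measure on $a\le|x|\le b$ arises in this way from a diagonal matrix. Eigenvalues of weight zero can be added so that $a$ and $b$ are attained.

The CR iterate $w^{(m)}\in\mathcal K_m(C,z)$ is defined by the property that $Cw^{(m)}$ is the orthogonal projection of $z$ onto $C\mathcal K_m(C,z)$. Thus $w^{(m)}=q(C)z$ with $q\in\mathcal P_{m-1}$, $p_m(x)=1-xq(x)$, and $R_m=\|q(C)u\|/|q(\mu)|$.

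We shall need some classical facts. For $\kappa>1$ let

$$
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \tau_k=\frac1{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac{2\rho^k}{1+\rho^{2k}},\qquad\text{so that}\quad\rho^k\le\tau_k\le2\rho^k .
$$

There is a probability measure $\sigma$ on $k+1$ points of $[1,\kappa]$ such that

$$
\int g^2\,d\sigma\ge\tau_k^2\,g(0)^2\qquad(g\in\mathcal P_k). \tag{2.1}
$$

Indeed, as in [5], take the extremal points $X_j$ of the Chebyshev polynomial for $[1,\kappa]$, and let $\ell_j$ be the values at $0$ of their Lagrange polynomials. Then $\sum|\ell_j|=1/\tau_k$. Give $X_j$ the weight $\tau_k|\ell_j|$ and apply the Cauchy–Schwarz inequality to $g(0)=\sum\ell_jg(X_j)$. For $k=0$ take the point $1$.

## 3 On the Conjugate Residuals solution of $Cw=z$.

In this section the shift is arbitrary. We split off the vector of the Krylov subspace that is best in the residual sense, in the spirit of Uvarov's formula for adding a mass point to a measure [14].

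Let $g_*$ minimize $\|Cg(C)u\|$ over all $g\in\mathcal P_{m-1}$ with $g(\mu)=1$. Let $P$ be the orthogonal projector onto

$$
\mathcal L=\operatorname{span}\{Cg(C)u:\ g\in\mathcal P_{m-1},\ g(\mu)=0\},
$$

and put

$$
\delta=\frac{\|Cg_*(C)u\|}{a},\qquad D=\frac{\mu+t^2u^*Cg_*(C)u}{a}.
$$

By minimality $Cg_*(C)u\perp\mathcal L$, that is,

$$
\int x^2g_*g\,d\nu=a^2\delta^2g(\mu)\qquad(g\in\mathcal P_{m-1}). \tag{3.1}
$$

**Theorem 3.1.** *With the notation above,*

$$
w^{(m)}=\cos\psi\left(\frac{D}{a(h^2+t^2\delta^2)}\big(y+tg_*(C)u\big)+tC^{-1}Pu\right). \tag{3.2}
$$

*We have $D\ne0$ if and only if $\varepsilon_m\ne1$, and in that case*

$$
R_m=\left\|g_*(C)u+\frac{h^2+t^2\delta^2}{D}\,aC^{-1}Pu\right\|\le\left(\delta^2+\frac{(h^2+t^2\delta^2)^2}{D^2}\|Pu\|^2\right)^{1/2}. \tag{3.3}
$$

*The last expression, multiplied by $\tan\psi$, never exceeds the right-hand side of* (1.1).

**Proof.** Let $v=\mu y+tCg_*(C)u$. Writing each $g\in\mathcal P_{m-1}$ as $g(\mu)g_*$ plus a polynomial vanishing at $\mu$, we obtain the orthogonal decomposition $C\mathcal K_m(C,z)=\operatorname{span}\{v\}\oplus\mathcal L$. Moreover $\|v\|^2=a^2(h^2+t^2\delta^2)$, $v^*(y+tu)=aD$, and $y\perp\mathcal L$. Projecting $z$ and applying $C^{-1}$ gives (3.2).

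The component along $y$ shows that $1-\varepsilon_m=\mu q(\mu)$ is a nonzero multiple of $D$, and the equality in (3.3) follows. The inequality holds because $\|aC^{-1}f\|\le\|f\|$ for $f\perp y$, and $Cg_*(C)u\perp Pu$. Its right-hand side equals

$$
\frac{\|Cq(C)u\|}{a|q(\mu)|}=\frac{h\,\|u-p_m(C)u\|}{|1-\varepsilon_m|}\le\frac{h\,(1+\|p_m(C)u\|)}{|1-\varepsilon_m|}.
$$

Since $\|r^{(m)}\|^2=\varepsilon_m^2\cos^2\psi+\|p_m(C)u\|^2\sin^2\psi$, the last quantity is the factor in (1.1). □

We shall use the following consequences:

$$
\|g_*(C)u\|\le\delta,\qquad \big|R_m-\|g_*(C)u\|\big|\le\frac{h^2+t^2\delta^2}{|D|},\qquad |D|\ge h-t^2\delta. \tag{3.4}
$$

Unlike $\varepsilon_m$, the number $\delta$ is the value of a minimization problem, so any trial polynomial bounds it:

$$
\delta\le\max_{i\ge2}|\mu_ig(\mu_i)|/a\qquad(g\in\mathcal P_{m-1},\ g(\mu)=1). \tag{3.5}
$$

Inserting the ordinary Chebyshev polynomial would cost a factor $b/a$. The next lemma avoids this loss.

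**Lemma 3.2.** *If $11\rho^k\le1$, there is $g\in\mathcal P_k$ with $g(0)=1$ and $X|g(X)|\le11\rho^k$ for $1\le X\le\kappa$.*

**Proof.** See Appendix A. □

## 4 Bounds for the smallest eigenvalue.

In this section and the next, $A$ has eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$ with $\lambda_2<\lambda_n$, and

$$
\lambda_1<\theta=z^*Az<\frac{\lambda_1+\lambda_2}2,\qquad C=A-\theta I,\qquad\kappa=\frac{\lambda_n-\lambda_1}{\lambda_2-\lambda_1}. \tag{4.1}
$$

The largest eigenvalue is covered by passing to $-A$. Here $\mu=\lambda_1-\theta<0$, $a=\lambda_2-\theta$ and $b\le2\kappa a$. The condition $z^*Cz=0$ reads $|\mu|=t^2\int x\,d\nu$. It determines $t$ from $\nu$, and it gives

$$
t^2\le h\le2\kappa t^2 . \tag{4.2}
$$

We first express $w^{(m)}$ through Galerkin iterates. Relations of this type are well known [2, 3]. What matters here is that all the terms have the same orientation.

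**Lemma 4.1.** *Assume* (4.1) *and $m\ge2$. For $2\le j\le m$ there is $v^{(j)}\in\mathcal K_j(C,z)$ with $z-Cv^{(j)}\perp\mathcal K_j(C,z)$, and it satisfies $-y^*v^{(j)}>\|v^{(j)}\|\cos\psi$. Moreover $w^{(m)}=\sum_{j=2}^mc_jv^{(j)}$, with $c_j\ge0$ not all zero.*

**Proof.** Let $N\ge2$ be the largest dimension of the Krylov subspaces. Nothing changes beyond step $N$, so we assume $m\le N$.

Let $V_j$ be the Lanczos basis of $\mathcal K_j(C,z)$, and let $H_j=V_j^*CV_j$ have eigenvalues $\vartheta_1\le\dots\le\vartheta_j$. We have $e_1^*H_je_1=0$, and $e_1$ is not an eigenvector of $H_j$. Together with interlacing, this gives $\mu\le\vartheta_1<0$ and $\vartheta_2\ge a>|\vartheta_1|$. Hence $v^{(j)}=V_jH_j^{-1}e_1$ exists and $\|v^{(j)}\|<1/|\vartheta_1|$.

Write $v^{(j)}=q_j(C)z$, where $1-xq_j(x)=\prod_i(1-x/\vartheta_i)$. At $x=\mu$ the first factor of the product is nonpositive and the others exceed one. Therefore

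$$
1+|\mu|q_j(\mu)\le1-|\mu|/|\vartheta_1| ,
$$

that is, $-q_j(\mu)\ge1/|\vartheta_1|$. Since $y^*v^{(j)}=q_j(\mu)\cos\psi$, the asserted inequality follows.

If $m=N$, then $w^{(m)}=v^{(m)}$. Otherwise let $s_j=z-Cv^{(j)}$. The vectors $z,Cz,s_2,\dots,s_m$ are nonzero multiples of the first $m+1$ Lanczos vectors, hence orthogonal. So $z-C\mathcal K_m(C,z)$ is the affine hull of $z,s_2,\dots,s_m$ plus $\operatorname{span}\{Cz\}$. Its shortest element is the convex combination of $z,s_2,\dots,s_m$ with weights proportional to $1,\|s_2\|^{-2},\dots,\|s_m\|^{-2}$. This proves the last claim. □

**Theorem 4.2.** *Assume* (4.1). *For every $m\ge2$,*

$$
R_m<1\qquad\text{and}\qquad R_m\le h+44\rho^{m-1}. \tag{4.3}
$$

*Conversely, for any prescribed $\lambda_1,\lambda_2,\lambda_n,\theta$ as in* (4.1) *and any $m\ge2$, there are $A$ and $z$ with $R_m\ge\max\{h,\rho^{m-1}\}$.*

**Proof.** By Lemma 4.1 and the triangle inequality, $-y^*w^{(m)}>\|w^{(m)}\|\cos\psi$. Hence $R_m<1$, and for the second bound we may assume $44\rho^{m-1}<1$.

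The substitution $X=(x-\mu)/(a-\mu)$ maps $\mu$ to $0$ and $[a,b]$ onto $[1,\kappa]$, where $x/a\le(1+h)X\le2X$. Lemma 3.2 and (3.5) give $\delta\le22\rho^{m-1}<1/2$. From (3.4) and $t^2\le h$ we obtain $|D|\ge h(1-\delta)$ and

$$
\big|R_m-\|g_*(C)u\|\big|\le\frac{h+\delta^2}{1-\delta}. \tag{4.4}
$$

Thus $R_m\le(h+\delta)/(1-\delta)$, which is the same as $R_m\le h+\delta(1+R_m)$. Since $R_m<1$, we get $R_m\le h+2\delta$, and (4.3) follows.

For the converse, if $u$ is an eigenvector for $\lambda_2$, then CR is exact after two steps and $R_m=h$. If instead $\nu$ is the measure $\sigma$ of (2.1) in the variable $X$, with $k=m-1$, then $R_m\ge\tau_{m-1}\ge\rho^{m-1}$. □

The worst case is therefore known within a factor $45$ for all $m\ge2$, all $\kappa$ and all admissible $\theta$. In the second example, no vector of $\mathcal K_m(C,z)$ reduces the tangent by a factor smaller than $\tau_{m-1}$.

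We next give the asymptotically best constants. Define

$$
\Lambda(\kappa)=\frac{4(1+\rho)^2}{\displaystyle\max_{0\le c\le1}\ c\,\big(\sqrt{1-c}+\sqrt{1-c/\kappa}\big)\big(\sqrt{1+c}+\sqrt{1+c/\kappa}\big)} .
$$

**Theorem 4.3.** *Fix $\lambda_1<\lambda_2<\lambda_n$. Let $W_m$ be the supremum of $R_m$ over all $A$, of any order, and all $z$ satisfying* (4.1) *with these eigenvalues and a prescribed $\theta$. If $m\to\infty$ and $h\to0$, then*

$$
W_m\le(1+o(1))\big(h+\Lambda(\kappa)\rho^{m-1}\big).
$$

*If in addition $h=o(\rho^m)$, then $W_m=(\Lambda(\kappa)+o(1))\rho^{m-1}$. For all $\kappa>1$ we have $\Lambda(\kappa)<5.68$.*

**Proof.** See Appendix B. □

Since $\tau_{m-1}\sim2\rho^{m-1}$, in the regime $h=o(\rho^m)$ the worst case of CR is asymptotically less than $2.84$ times that of the best vector in the Krylov subspace.

## 5 Convergence of the outer iteration.

The second bound in (4.3) is informative only when $m$ is at least of order $\sqrt\kappa$. For shorter inner runs we measure progress by the Rayleigh quotient.

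**Theorem 5.1.** *Assume* (4.1) *and $m\ge2$, and let $\theta_+$ be the Rayleigh quotient of $w^{(m)}$ with respect to $A$. Then*

$$
\theta_+-\lambda_1\le\left(1-\frac{1-h}{9}\min\Big\{1,\frac{m(m-1)}{\kappa}\Big\}\right)(\theta-\lambda_1). \tag{5.1}
$$

*For any prescribed $\lambda_1,\lambda_2,\lambda_n,\theta,m$ there are $A$ and $z$ with $\theta_+-\lambda_1\ge(1-4(m-1)^2/\kappa)(\theta-\lambda_1)$.*

**Proof.** Let $r=Cz$, and let $B$ be the compression of $C$ to $z^\perp$. For a unit vector $v\perp z$ we have $v^*Cv=v^*Cv+z^*Cz\ge\mu+a$. So the spectrum of $B$ lies in $[a_0,b]$, where $a_0=a(1-h)$, as observed in [8]. For $d\perp z$,

$$
C(z-d)=-(r^*d)z+(r-Bd). \tag{5.2}
$$

Put $E=r^*B^{-1}r$. By (5.2), $(z-d)^*C(z-d)\ge-E$ for all $d\perp z$. Choosing $z-d=y/\cos\psi$ shows that $E\ge|\mu|$.

Write $v^{(j)}=\gamma_jz-f_j$ with $f_j\perp z$. Testing the Galerkin condition with $z$ and with $f_j$ gives $r^*f_j=-1$ and $\gamma_j=-f_j^*Bf_j<0$. Thus $v^{(j)}=\gamma_j(z-d_j)$ with $d_j^*Bd_j=r^*d_j>0$; compare [12, Proposition 3.2]. By Lemma 4.1, $w^{(m)}$ is a multiple of $z-d$, where $d$ is a convex combination of the $d_j$. By convexity, $J:=r^*d\ge d^*Bd$ and $J>0$. Hence

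$$
\theta-\theta_+=\frac{2J-d^*Bd}{1+\|d\|^2}\ge\frac{J}{1+J/a_0}. \tag{5.3}
$$

To bound $J$ from below, let $N=2m-1$ and define $g\in\mathcal P_{m-1}$ by

$$
g(b\sin^2\phi)=\frac{\sin N\phi}{N\sin\phi}.
$$

Then $g(0)=1$, the zeros of $g$ are $x_i=b\sin^2(i\pi/N)$ for $1\le i\le m-1$, and $\alpha:=\sum1/x_i=-g'(0)=(N^2-1)/(6b)$. On $[0,x_1]$ we have $0\le g\le1/(1+\alpha x)$. On $[x_1,b]$ we have $|g|\le1/(N\sin(\pi/N))\le1/2$ and $\alpha xg^2\le1/6$. In both cases

$$
1-g(x)\ge\alpha xg(x)^2,\qquad 1-g(x)\ge\tfrac12\min\{1,\alpha x\}.
$$

Let $d'=B^{-1}(I-g(B))r$ and $Y=\min\{1,\alpha a_0\}$. The two inequalities give $\|r-Bd'\|^2\le r^*d'/\alpha$ and $r^*d'\ge YE/2$. By (5.2) and induction on the degree, $z-d'\in\mathcal K_m(C,z)$.

Among the nonzero vectors of $C\mathcal K_m(C,z)$, the projection $Cw^{(m)}$ makes the smallest angle with $z$. With $s=r-Bd$, (5.2) therefore yields

$$
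\frac{\|s\|^2}{J^2}\le\frac{\|r-Bd'\|^2}{(r^*d')^2}\le\frac{2}{\alpha YE}.
$$

On the other hand, $(E-J)^2=|r^*B^{-1}s|^2\le E\|s\|^2/a_0$. Consequently $E-J\le\sqrt2J/Y$, and $J\ge Y|\mu|/(1+\sqrt2)$.

Let $M=\min\{1,m(m-1)/\kappa\}$. Since $\alpha=2m(m-1)/(3b)$ and $b\le2\kappa a$, we have $Y\ge(1-h)M/3$. Now (5.3) gives

$$
\frac{|\mu|}{\theta-\theta_+}\le\frac{1+\sqrt2}{Y}+\frac h{1-h}\le\frac9{(1-h)M},
$$

which is (5.1).

For the converse, choose $\nu$ so that $X\,d\nu$ is proportional to the measure $\sigma$ of (2.1), with $k=m-1$. Then

$$
\frac{\theta_+-\lambda_1}{\theta-\lambda_1}=\frac{1+t^2}{1+t^2R_m^2}\int\frac{q^2}{q(\mu)^2}\,d\sigma\ge\tau_k^2 .
$$

With $\beta=\log(1/\rho)$ we have $1-\tau_k^2=\tanh^2k\beta\le k^2\tanh^2\beta\le4k^2/\kappa$. □

**Corollary 5.2.** *Let $\theta_0<(\lambda_1+\lambda_2)/2$, let the integers $m_i\ge2$ be arbitrary, and suppose that the iteration does not terminate. Then $\theta_i$ decreases to $\lambda_1$ at least linearly, and $\psi_i=\angle(z_i,y)$ decreases to zero. If $m_i\to\infty$ and $m_i=O(i)$, then*

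$$
\limsup_{i\to\infty}\,(\tan\psi_i)^{1/N_i}\le\rho,\qquad N_i=m_0+\dots+m_{i-1}.
$$

**Proof.** By Theorem 5.1, (4.1) is preserved and $h_i\le h_0$. The first claims follow from (5.1), (4.2) and (4.3).

If $m_i\to\infty$, then $t_{i+1}/t_i\to0$ by (4.3), so $t_i$ decays faster than every geometric sequence. As $m_i=O(i)$, eventually $h_i\le2\kappa t_i^2\le\rho^{m_i-1}$, and then $t_{i+1}\le45\rho^{m_i-1}t_i$. Thus $t_i=O((45/\rho)^i\rho^{N_i})$, and $i/N_i\to0$. □

For example, the schedule $m_i=i+2$ attains the Lanczos factor per inner step. It uses no spectral information, no inner stopping test, and a fixed number of stored vectors. The strict inequality on $\theta_0$ is needed: if $z_0$ bisects the first two eigenvectors, the angle never changes.

## 6 Bounds for an interior eigenvalue.

We return to an arbitrary Hermitian $C$, whose other eigenvalues lie in $[-b,-a]\cup[a,b]$, with $a<b$. In this section $m\ge2$, and $\rho$ and $\tau=\tau_k$ are formed with

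$$
\kappa=\frac{b^2-\mu^2}{a^2-\mu^2},\qquad k=\Big\lfloor\frac{m-1}2\Big\rfloor .
$$

Put

$$
\Omega_m=h+11\rho^k+165\,\frac{t^2}{h}\,\rho^{2k}.
$$

**Theorem 6.1.** *If $\Omega_m\le1$, then $R_m\le\Omega_m$. The condition $z^*Cz=0$ is not required.*

**Proof.** Let $X=(x^2-\mu^2)/(a^2-\mu^2)$. For $a\le|x|\le b$ we have $X\in[1,\kappa]$ and $|x|/a\le\sqrt X\le X$. Lemma 3.2 and (3.5) give $\delta\le11\rho^k$.

Let $p(x)=\prod_{i=1}^k(1-x^2/x_i^2)$ be the Chebyshev polynomial in $x^2$ for $[a^2,b^2]$, normalized by $p(0)=1$. Then $0<p(\mu)\le1$, and $|p|\le\tau p(\mu)\le\tau$ on the two intervals. The polynomial $Q(x)=(1-p(x))/x$ belongs to $\mathcal P_{m-1}$. By (3.1),

$$
aD=\mu+t^2a^2\delta^2Q(\mu)+t^2\int xg_*p\,d\nu,\qquad\Big|\int xg_*p\,d\nu\Big|\le a\delta\tau. \tag{6.1}
$$

Since $Q(\mu)$ has the sign of $\mu$, we get $|D|\ge h-22t^2\rho^{2k}$. With $Y=t^2\rho^{2k}/h\le1/165$, (3.4) gives

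$$
R_m\le11\rho^k+\frac{h+121Y}{1-22Y}\le11\rho^k+h+\frac{143Y}{1-22Y}\le\Omega_m.\qquad\square
$$

For the Rayleigh shift, $h/t^2=|u^*Cu|/a$. This is at least one for an extreme eigenvalue, but cancellation can make it arbitrarily small for an interior one. The next result shows that the third term of $\Omega_m$ is then really present.

**Proposition 6.2.** *There is an absolute constant $c_0>0$ with the following property. For any $m\ge2$, $0<a<b$, $0<t\le1$ and $0<|\mu|\le at^2/2$, there are $C$ and $z$ with these data such that $z^*Cz=0$ and*

$$
R_m\ge c_0\min\{1,\Omega_m\}.
$$

*For these examples $R_m\to\infty$ as $\mu\to0$ with $m,a,b,t$ fixed.*

**Proof.** Let $\hat\sigma$ be the even measure whose image under $x\mapsto X$ is the measure $\sigma$ of (2.1). Let $\nu_1$ be the probability measure on $\{-a,a\}$ with mean $-2\mu/t^2$. Take $\nu=(\hat\sigma+\nu_1)/2$. Then $z^*Cz=0$ and $h\le1/2$.

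Every $g\in\mathcal P_{m-1}$ has the form $g_0(X)+xg_1(X)$ with $g_0,g_1\in\mathcal P_k$. By symmetry, (2.1) and the Cauchy–Schwarz inequality,

$$
\int g^2d\nu\ge\frac{\tau^2}2\big(g_0(0)^2+a^2g_1(0)^2\big)\ge\frac{\tau^2g(\mu)^2}{2(1+h^2)} .
$$

Hence

$$
R_m\ge0.6\tau,\qquad\delta\ge0.6\tau. \tag{6.2}
$$

This proves the lower bound if $\tau\ge10^{-3}$ or $D=0$. So assume that $\tau<10^{-3}$ and $D\neq0$. As in the previous proof, $\delta\le11\tau$, and (6.1) holds. Using $\log\xi\ge1-1/\xi$ we find

$$
\log\frac1\tau=\sum_i\log\frac{x_i^2-\mu^2}{x_i^2-a^2}\ge\frac34\sum_i\frac{a^2}{x_i^2}.
$$

Since $1-p(\mu)\le\sum\mu^2/x_i^2$, it follows that

$$
a\delta|Q(\mu)|\le\tfrac{44}3\,h\,\tau\log(1/\tau)\le0.11h .
$$

By (6.1) and (6.2), $|D|\le2(h+t^2\delta^2)$.

The vector $C\big(Q(C)-Q(\mu)g_*(C)\big)u$ belongs to $\mathcal L$. It differs from $u$ by $p(C)u+Q(\mu)Cg_*(C)u$, so $\|u-Pu\|\le\tau+0.11h<0.1$. At least half of the mass of $\nu$ lies at $\pm a$, and therefore $\|aC^{-1}Pu\|\ge1/\sqrt2-0.1>1/2$. The equality in (3.3) now gives

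$$
20R_m\ge R_m+\delta\ge\frac{h^2+t^2\delta^2}{4(h+t^2\delta^2)}\ge\frac18\min\Big\{1,\ h+\frac{t^2\delta^2}h\Big\}.
$$

Together with (6.2) and $\tau\ge\rho^k$, this proves the lower bound.

Finally, $q$ minimizes $(1-\mu q(\mu))^2+t^2\int(1-xq)^2d\nu$. As $\mu\to0$, $\nu$ tends to an even measure on $2k+2\ge m$ nonzero points. The limiting problem has a unique minimizer, to which $q$ converges. This minimizer is odd by symmetry, and it is nonzero because $m\ge2$ and $\int x^2d\nu>0$. Hence $q(\mu)\to0$ while $\|q(C)u\|$ has a positive limit. □

Thus, for an interior eigenvalue, no fixed $m$ guarantees that a step reduces the angle, however small $\psi$ is. A shift that is unusually accurate for the given vector makes the inner problem harder.

## 7 Relations to other bounds.

Theorem 3.1 contains (1.1), and the later upper bounds remove all reference to the inner run. In [12, Table 4.1], for a smallest eigenvalue with $h\approx9\cdot10^{-4}$, the factor in (1.1) exceeds one at $m=5$, and the iteration is reported not to converge. Corollary 5.2 shows that in exact arithmetic it does converge, although possibly slowly.

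The closest later work is that of Xue and Elman [17] on the lowest eigenpair. They explain the initial stagnation of MINRES and relate the progress of the iterate to the convergence of the negative harmonic Ritz value. Related residual bounds for GMRES are given in [4]. To our knowledge, the two-sided estimate of Theorem 4.2, valid for all $m\ge2$ with absolute constants, the constant $\Lambda(\kappa)$, and the estimates of Section 6 are new.

Jia [6] proves cubic, quadratic or linear convergence according to how close $\|r^{(m)}\|$ is to one. He assumes that a certain angle involving the residual stays away from $\pi/2$. Under (4.1), our convergence result needs neither hypothesis. By (4.2) and (4.3), the step is cubic as soon as $\rho^{m-1}=O(t^2)$.

Notay [9] bounds the outer convergence for the smallest eigenpair in terms of a given relative error of the inner solve. In [8] he analyzes conjugate gradients on the positive definite projected equation. Our results concern the minimal residual iterate of the indefinite system itself. The factor $\tau_{m-1}$ is that of the Kaniel–Saad theory [10, 11]. The corresponding estimates for Chebyshev and restarted Lanczos iterations are in Knyazev [7].

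## 8 Conclusions.

For a simple smallest eigenvalue and a Rayleigh quotient below $(\lambda_1+\lambda_2)/2$, the worst-case error factor of $m\ge2$ CR steps is, up to absolute constants, the sum of the exact RQI factor and the Lanczos factor, capped at one. Every such step improves both the angle and the Rayleigh quotient. For interior eigenvalues a third term is necessary.

The constants $44$, $9$, $11$ and $165$ have not been optimized. Theorems 3.1 and 6.1 hold for any Hermitian matrix with the stated spectrum, so they also apply, in the transformed variables, to the preconditioned system of [12, Section 6]. Sections 4 and 5 use $z^*Cz=0$ and do not cover preconditioning. Rounding errors have not been considered.

## Appendix A

We prove Lemma 3.2. Here and in Appendix B we use truncated expansions of the Bernstein–Szegő type, a classical device in weighted Chebyshev problems; see [16]. Put

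$$
X=\frac{(1-\rho\zeta)(1-\rho/\zeta)}{(1-\rho)^2}. \tag{A.1}
$$

For $\zeta=e^{i\phi}$ this is $\cos^2(\phi/2)+\kappa\sin^2(\phi/2)$, and $\zeta=\rho$ gives $X=0$. A real Laurent polynomial of degree $k$ that is invariant under $\zeta\mapsto1/\zeta$ is a polynomial of degree $k$ in $X$. Take

$$
G=\sum_{|l|\le k}(k+1-|l|)\rho^{k-|l|}\zeta^l .
$$

The terms with $l\le0$ sum to $\zeta^{-k}(1-\rho\zeta)^{-2}-\rho^kS(\rho\zeta)$, where

$$
S(\omega)=\frac{(k+1)\omega}{1-\omega}+\frac{\omega}{(1-\omega)^2}.
$$

For $|\zeta|=1$ we therefore have

$$
G=2\operatorname{Re}\frac{\zeta^{-k}}{(1-\rho\zeta)^2}-\rho^k\left(\frac{(k+1)(1-\rho^2)}{|1-\rho\zeta|^2}+2\operatorname{Re}\frac{\rho\zeta}{(1-\rho\zeta)^2}\right).
$$

Let $\beta=\log(1/\rho)$, so that $k\beta\ge\log11$. Since $1-\rho^2\le2\beta$ and $1-\rho^2+2\rho\le2$,

$$
|1-\rho\zeta|^2|G|\le2+2e^{-k\beta}(1+k\beta)\le2+\tfrac2{11}(1+\log11)<2.62 .
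$$

At $\zeta=\rho$, the terms with $l>0$ sum to $\rho^kk(k+1)/2$. As $\rho/(1-\rho^2)\le1/(2\beta)\le k/4$, we have $S(\rho^2)\le k(k+1)/4+k^2/16\le k(k+1)/2$. The value of $G$ at $X=0$ is thus at least $\rho^{-k}(1-\rho^2)^{-2}$. Dividing $G$ by this value gives $g\in\mathcal P_k$ with $g(0)=1$ and

$$
X|g(X)|\le2.62(1+\rho)^2\rho^k\le11\rho^k\qquad(1\le X\le\kappa).\qquad\square
$$

## Appendix B

We prove Theorem 4.3. Let $k=m-1$. By (4.4) and $\delta\le22\rho^k$, the assertions on $W_m$ follow once we show that

$$
\sup_\nu\Big(\int g_*^2\,d\nu\Big)^{1/2}=(\Lambda(\kappa)+o(1))\rho^k. \tag{B.1}
$$

In the variable $X=(x-\mu)/(a-\mu)$, the polynomial $g_*$ minimizes $\int(X-e)^2g^2d\nu$ subject to $g(0)=1$, where $e=h/(1+h)$. Replace $\nu$ by the normalization of $(1-e/X)^2\nu$. This is a bijection on the admissible measures, and it changes integrals of positive functions by factors $1+O(h)$. We may therefore assume $e=0$.

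For $0\le c\le1$ and $1\le X\le\kappa$ define

$$
f_c(X)=\frac{2c\sqrt{X^2-c^2}}{X^2},\qquad
\Psi(c)=\frac{c\,(\sqrt{1-c}+\sqrt{1-c/\kappa})(\sqrt{1+c}+\sqrt{1+c/\kappa})}{4(1+\rho)^2}.
$$

Then $1/\Lambda=\max\Psi$. The maximum is attained at some $c_*\in(0,1)$, since $\Psi(0)=0$ and $\Psi'(c)\to-\infty$ as $c\to1$.

*Trial polynomials.* For $|c|<1$ let

$$
S_c(\zeta)=\tfrac12\big(\sqrt{\kappa-c}\,(1-\zeta)+\sqrt{1-c}\,(1+\zeta)\big).
$$

With $X$ as in (A.1), $|S_c|^2=X-c$ on the unit circle. Also $S_c(\rho)=\frac12(1+\rho)(\sqrt{1-c}+\sqrt{1-c/\kappa})$.

For $0<c<1$, the function $F_c=2cS_cS_{-c}/S_0^4$ is analytic and has no zeros in a neighborhood of the closed unit disk. It is positive on $[-1,1]$, has modulus $f_c$ on the circle, and satisfies $F_c(\rho)=2\Psi(c)$. Let $\tilde F$ be its Taylor polynomial of degree $k$. Regard $G_c=\zeta^{-k}\tilde F(\zeta)+\zeta^k\tilde F(1/\zeta)$ as a polynomial in $X$. For fixed $c$ and $k\to\infty$,

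$$
G_c(0)=(2\Psi(c)+o(1))\rho^{-k},\qquad \frac{G_c(X)}{f_c(X)}=2\cos\big(k\phi-\arg F_c(e^{i\phi})\big)+o(1), \tag{B.2}
$$

uniformly for $\zeta=e^{i\phi}$. The continuous branch of the argument vanishes at $\phi=0$ and $\phi=\pi$.

*Upper bound.* Suppose that $g\in\mathcal P_k$, $g(0)=1$ and $|g|\le Uf_c$ on $[1,\kappa]$. Put $Z=\int X^2g_*^2d\nu$ and $N=\int g_*^2d\nu$. By minimality, $Z=\int X^2g_*g\,d\nu$. The Cauchy–Schwarz inequality gives

$$
Z^2\le4c^2U^2\int(X^2-c^2)g_*^2\,d\nu=4c^2U^2(Z-c^2N).
$$

Hence $4c^4U^2N\le4c^2U^2Z-Z^2\le4c^4U^4$, so $N\le U^2$. By (B.2), the choice $c=c_*$, $g=G_c/G_c(0)$ permits $U=(\Lambda+o(1))\rho^k$.

*Lower bound.* For $c=c_*$, the phase in (B.2) runs continuously from $0$ to $k\pi$. Choose points $1=X_0<\dots<X_k\le\kappa$ at which it equals $0,\pi,\dots,k\pi$. The values $\ell_j$ at $0$ of the corresponding Lagrange polynomials have signs $(-1)^j$. Put

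$$
\Phi(c)=\sum_j|\ell_j|f_c(X_j).
$$

From $G_c(0)=\sum\ell_jG_c(X_j)$ and (B.2) we obtain $\rho^k\Phi(c)\ge\Psi(c)+o(1)$ for each fixed $c\in(0,1)$, with equality at $c_*$.

The function $\Phi$ is concave in $c^2$, because $f_c=2\sqrt{v(1-v)}$ with $v=c^2/X^2$. For small $d>0$ let $c_\pm^2=c_*^2\pm d$. Extending the chords from $c_\pm^2$ through $c_*^2$ bounds $\Phi$ from above on $[0,1]$, and gives

$$
\limsup_{k\to\infty}\rho^k\max\Phi\le\Psi(c_*)+d^{-1}\max_\pm\big(\Psi(c_*)-\Psi(c_\pm)\big).
$$

Since $\Psi'(c_*)=0$, letting $d\to0$ shows that $\rho^k\max\Phi\le1/\Lambda+o(1)$.

Now let $c$ maximize $\Phi$, and write $\Phi=\Phi(c)$. We have $0<c<1$, because $\Phi$ vanishes at $0$ and the node $X_0=1$ makes its derivative tend to $-\infty$ at $1$. Put $v_j=c^2/X_j^2$ and $\omega_j=\sqrt{v_j/(1-v_j)}$. Stationarity reads $\sum|\ell_j|\omega_j(1-2v_j)=0$, while $\Phi=2\sum|\ell_j|\omega_j(1-v_j)$. Hence

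$$
\sum_j|\ell_j|\omega_j=\Phi,\qquad\sum_j|\ell_j|\omega_jv_j=\Phi/2 .
$$

Give $X_j$ the weight $\nu_j=2|\ell_j|v_j/(\omega_j\Phi)$; these weights sum to one. Let $g\in\mathcal P_k$ take the values $(-1)^j\omega_j/\Phi$ at the $X_j$. Then $g(0)=1$ and $X_j^2g(X_j)\nu_j=2c^2\ell_j/\Phi^2$. So $g$ is orthogonal, with respect to $X^2d\nu$, to every polynomial in $\mathcal P_k$ that vanishes at $0$. Therefore $g=g_*$, and

$$
\int g_*^2\,d\nu=\frac2{\Phi^3}\sum_j|\ell_j|\omega_jv_j=\frac1{\Phi^2}.
$$

This proves (B.1).

*The numerical bound.* With $s=\kappa^{-1/2}$ we have $1+\rho=2/(1+s)$. Take $c=0.9$. The function $(1+s)^2\sqrt{1-cs^2}$ is log-concave on $[0,1]$ and is at least one at both endpoints, hence throughout. It follows that

$$
\Lambda(\kappa)\le\frac1{\Psi(0.9)}\le\frac{16}{0.9\,(1+\sqrt{0.1})(1+\sqrt{1.9})}<5.68.\qquad\square
$$
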